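# Bounding the Number of Machines in Batch Stochastic Bin Packing: A Subadditivity Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the guarantee behind *Used Capacity at Confidence* (UCaC), an objective for scheduling containers with random resource usage. Yan et al. (KDD 2022) proved that on empty machines a UCaC-optimal allocation uses at most $\frac83N^*$ machines, where $N^*$ is the minimum possible. Their proof goes through a surrogate container size and a quadratic estimate. We show that neither is needed. First, we prove the stronger bound $2N^*-1$ in a few lines, using only $\sqrt{p+q}<\sqrt p+\sqrt q$. Second, we shorten the proof that exactly $N^*$ machines are used when containers are divisible. Third, by a longer argument on which these proofs do not depend, we show that the exact asymptotic worst-case ratio is $17/10$.

## 1 Introduction

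Cloud platforms place many containers on one machine and accept a small probability that their total demand exceeds its capacity. The resulting *Stochastic Bin Packing Problem* (SBPP) traditionally minimizes the number of used machines [2]. That number says little when the machines already host containers. Yan et al. [10] therefore proposed minimizing UCaC, the total capacity that must be reserved at a given confidence level.

They justify the new objective by showing that it approximately agrees with the old one on empty machines. A UCaC-optimal allocation uses exactly $N^*$ machines in the real relaxation [10, Theorem 4], and at most $\frac83N^*$ machines in the integer problem [10, Theorem 5].

Their proof of the integer bound, the only one we know of, first observes that no two used machines can be merged. It then rescales the instance and gives each container the surrogate size "mean plus variance". It shows that infeasible sets have surrogate size above $3/4$ and that feasible sets have surrogate size at most $1$, and it double counts over pairs of machines. Optimality is used only to rule out merges. Our observation is that optimality also supplies the volume bound: the optimal UCaC is at most the capacity of $N^*$ machines. So the objective itself can replace the surrogate. The contributions are as follows.

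- **A direct proof of the integer bound.** The used machines are on average more than half full, and their total load fits in $N^*$ machines. This gives $2N^*-1$ in place of $\frac83N^*$ (Theorem 2).
- **A shorter proof of relaxed consistency.** We keep the exchange step of [10] and finish with the same volume bound (Theorem 1).
- **The exact asymptotic ratio.** As a supplement, we show that it is $17/10$ (Theorem 3).

## 2 Preliminaries

### 2.1 Containers and Chance Constraints

There are $N$ initially empty machines of capacity $V$, and $K$ services. Service $j$ requests $m_j\ge1$ containers, each with mean usage $\mu_j\ge0$ and uncertainty $b_j>0$ (the variance, for Gaussian usage). The confidence level $\alpha$ determines a constant $D=D(\alpha)>0$. For Gaussian usage, $D=\Phi^{-1}(\alpha)$ with $\alpha>1/2$. The degenerate cases $b_j=0$ and $D=0$ are treated in Remark 1.

A machine holding $y_j$ containers of service $j$ has *load*, or UCaC,

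$$
u(y)=\sum_{j=1}^K\mu_jy_j+D\sqrt{B(y)},\qquad\text{where } B(y)=\sum_{j=1}^Kb_jy_j .
$$

Its chance constraint takes the deterministic form $u(y)\le V$.

### 2.2 The Two Objectives

An *allocation* $x=(x_1,\dots,x_N)$ consists of nonnegative vectors with $\sum_ix_i=(m_1,\dots,m_K)$ and $u(x_i)\le V$ for all $i$. The entries are integers in the *integer problem* and real numbers in the *relaxed problem*. Machine $i$ is *used* if $x_i\neq0$. We assume that an allocation exists.

In either problem, $N^*$ denotes the least number of machines used by an allocation [10, Eq. 3]. An allocation is *UCaC-optimal* if it minimizes

$$
U(x)=\sum_{i=1}^Nu(x_i).
$$

The objective in [10, Eq. 6] differs from $U$ by the constant $\sum_jm_j\mu_j$, so it has the same minimizers.

## 3 Consistency of the Two Objectives

Let $x$ be UCaC-optimal, and let $x^*$ be an allocation using $N^*$ machines. Every used machine of $x^*$ has load at most $V$, so

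$$
U(x)\le U(x^*)\le N^*V. \tag{1}
$$

It remains to bound $U(x)$ from below in terms of the number of machines that $x$ uses.

### 3.1 Real Decision Variables

**Theorem 1 (Relaxed consistency).** *In the relaxed problem, every UCaC-optimal allocation uses exactly $N^*$ machines.*

**Proposition 1.** *If $p\ge q\ge\delta>0$, then $\sqrt{p+\delta}+\sqrt{q-\delta}<\sqrt p+\sqrt q$.*

*Proof.* Square both sides and note that $(p+\delta)(q-\delta)=pq-\delta(p-q+\delta)<pq$. ∎

*Proof of Theorem 1.* Let $x$ be UCaC-optimal with $n$ used machines, and let $k$ be a used machine with the smallest $B(x_k)$. Every other used machine $i$ has load exactly $V$. Otherwise, moving a small fraction $\varepsilon x_k$ from $k$ to $i$ would keep both loads at most $V$, and would lower $U$ by Proposition 1. Since $u(x_k)>0$, inequality (1) gives $(n-1)V<U(x)\le N^*V$. Thus $n\le N^*$, and $n\ge N^*$ by definition. ∎

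### 3.2 Integer Decision Variables

The main result uses neither Theorem 1 nor Proposition 1.

**Theorem 2 (Number of used machines).** *In the integer problem, every UCaC-optimal allocation uses at most $2N^*-1$ machines, and in particular fewer than $\frac83N^*$.*

*Proof.* Let $x$ be UCaC-optimal with used machines $1,\dots,n$. We may assume $n\ge2$. Since $\sqrt{p+q}<\sqrt p+\sqrt q$ for $p,q>0$, any two used machines $i\ne k$ satisfy $u(x_i+x_k)<u(x_i)+u(x_k)$. Merging them would lower $U$, so the merge must be infeasible:

$$
V<u(x_i+x_k)<u(x_i)+u(x_k). \tag{2}
$$

Adding (2) over the $n$ pairs $(1,2),(2,3),\dots,(n,1)$ and applying (1) gives

$$
nV<2U(x)\le2N^*V. \qquad ∎
$$

*Remark 1 (Zero uncertainty).* Positivity of $D$ and the $b_j$ is not written in the statement of [10, Theorem 5], but the proof there uses it, and it cannot simply be dropped. Take $N\geq 3$ containers with $\mu_j=V/N$ and $b_j=0$. Then $N^*=1$, yet placing one container on each machine is UCaC-optimal. If only $b_j\ge0$ and $D\ge0$ are assumed, our bound still holds for a UCaC-optimal allocation with the fewest machines. A feasible merge would save a machine without raising $U$, so again $V<u(x_i)+u(x_k)$.

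*Remark 2 (Other loads).* The proof uses only strict subadditivity of the load. It therefore also covers correlated Gaussian containers with a positive definite covariance matrix.

### 3.3 The Exact Asymptotic Ratio

With more work, the factor $2$ can be lowered to its best possible asymptotic value.

**Theorem 3 (Sharp ratio).** *In the integer problem, every UCaC-optimal allocation uses at most $\frac{17}{10}N^*+2$ machines. There are instances with arbitrarily large $N^*$ in which every UCaC-optimal allocation uses $\lfloor\frac{17}{10}N^*\rfloor$ machines.*

Appendix A contains the proof.

## 4 Related Work

**Stochastic bin packing.** The closest work is that of Yan et al. [10]. The UCaC objective, the observation that optimal machines cannot be merged, and the exchange step in Theorem 1 are theirs. They also compare the UCaC of the two optima in their proof of relaxed consistency, but not in their proof of the integer bound. The constant $8/3$ appears earlier in Cohen et al. [2], for a class of online algorithms under the same capacity constraint. That paper also gives the ratio $9/4$ for First-Fit and an offline $2$-approximation. Breitgand and Epstein [1] give an offline $2$-approximation for Gaussian items as well. These guarantees are stated for the outputs of particular algorithms, whereas ours concern every minimizer of UCaC. We make no claim about computing such a minimizer efficiently.

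**Classical bin packing.** Adding the loads of pairs of bins is the textbook analysis of Next-Fit and Any-Fit [6]; see [8, Lemma 7] for a recent use. There the total load is the same for all packings. Here it is not, and (1) takes the place of that invariance. The ratio $17/10$ for First-Fit is classical [7], and Dósa and Sgall [4] proved that it is also the absolute ratio. Appendix A adapts the weights "$\frac65$ times size, plus a bonus" of [4, 9] to nonadditive loads.

**Selfish bin packing.** Dósa and Epstein [3] show that equilibria of weighted bin packing games are First-Fit packings. They also use rapidly decreasing weights to force a bad equilibrium. Appendix A uses both ideas, with variances in the role of weights. Epstein and Levin [5] study concave bin costs under an additive capacity constraint.

## 5 Conclusions

The bound on the number of machines used by a UCaC-optimal allocation follows from two facts: any two used machines together carry more than $V$, and all machines together carry at most $N^*V$. This removes the surrogate sizes from the earlier proof and improves $\frac83N^*$ to $2N^*-1$. The exact asymptotic ratio is $17/10$. We leave open whether the additive constant in Theorem 3 can be removed.

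## A Proof of Theorem 3

### A.1 Upper Bound

Rescale so that $V=D=1$. Write $\mu_a$ and $\sigma_a^2>0$ for the mean and uncertainty of an individual container $a$. For a set $S$ of containers, put $\sigma(S)=(\sum_{a\in S}\sigma_a^2)^{1/2}$, so that $u(S)=\sum_{a\in S}\mu_a+\sigma(S)$.

Let $S_1,\dots,S_n$ be the used machines of a UCaC-optimal allocation, ordered so that $\sigma(S_1)\ge\dots\ge\sigma(S_n)$. Define

$$
g_i=1-u(S_i),\qquad t_a=\mu_a+\tfrac12\sigma_a .
$$

We need two facts. The first is

$$
t_a>g_i\qquad\text{whenever } i<k \text{ and } a\in S_k. \tag{3}
$$

Indeed, $\sigma_a\le\sigma(S_i)$ gives $\sqrt{\sigma(S_i)^2+\sigma_a^2}\le\sigma(S_i)+\frac12\sigma_a$. If $t_a\le g_i$, then $a$ could move to $S_i$, which would lower $U$ by Proposition 1. The second follows from the Cauchy–Schwarz inequality:

$$
\sum_{a\in T}t_a\le\max\Big\{1,\tfrac12\sqrt{|T|}\Big\}\,u(T)\qquad\text{for every set }T. \tag{4}
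$$

Say that $S_i$ and its containers have *class* $1$ if $|S_i|=1$, and class $2$ otherwise. For $r\in\{1,2\}$, let

$$
h_r(s)=\tfrac65\max\Big\{0,\ \min\big\{s,\tfrac1{r+1}\big\}-\tfrac16\Big\}.
$$

This function is nondecreasing, and we denote its maximum by $H_r$. A container $a$ of class $r$ receives the *bonus* $\beta_a=h_r(t_a)/r$. Bonuses are at most $2/5$ in class $1$ and at most $1/10$ in class $2$.

**Lemma 4.** $\displaystyle n\le\tfrac65\sum_iu(S_i)+\sum_a\beta_a+2$.

*Proof.* Put $d_i=1-\frac65u(S_i)=\frac65(g_i-\frac16)$. It suffices to show that, within each class $r$, the sum of the $d_i$ is at most the total bonus plus $1$.

At most one machine of class $r$ has $g_i>\frac1{r+1}$. To see this, note that by (3) every later machine of the class holds $r$ containers with $t_a>\frac1{r+1}$. By (4), its load then exceeds $\frac r{r+1}$.

The exceptional machine, if there is one, has $d_i\le1$ and $h_r(g_i)=H_r$. All the others have $d_i\le h_r(g_i)$. Summing over the class,

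$$
\sum d_i\le\sum h_r(g_i)+1-H_r .
$$

By (3), the next machine of the class after $S_i$ holds at least $r$ containers, each with bonus at least $h_r(g_i)/r$. The last machine of the class has $h_r(g_i)\le H_r$. Hence $\sum h_r(g_i)$ is at most the total bonus of the class plus $H_r$. ∎

**Lemma 5.** *Every set $S$ with $u(S)\le1$ has total bonus at most $1/2$.*

*Proof.* By (2), $S$ contains at most one container of class $1$. Only containers in $T=\{a\in S:t_a>1/6\}$ have a positive bonus. Let $\ell=|T|$. If $\ell\le2$, the total is at most $\frac25+\frac1{10}=\frac12$.

Suppose $\ell\ge3$. A container of $T$ has $\beta_a\le\frac35(t_a-\frac16)$ if it has class $2$, and $\beta_a\le\frac35(t_a-\frac16)+\frac15$ if it has class $1$. By (4), the total is at most

$$
\frac15+\frac35\max\Big\{1-\frac\ell6,\ \frac{\sqrt\ell}2-\frac\ell6\Big\}\le\frac15+\frac35\cdot\frac12=\frac12 .
$$

Here we used $\frac{\sqrt\ell}2-\frac\ell6=\frac38-\frac16(\sqrt\ell-\frac32)^2\le\frac38$. ∎

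Applying Lemma 5 to the machines of $x^*$ gives $\sum_a\beta_a\le N^*/2$. Lemma 4 and (1) then give $n\le\frac65N^*+\frac12N^*+2=\frac{17}{10}N^*+2$.

### A.2 Lower Bound

First-Fit puts each item of a list into the earliest opened unit bin with enough room, and opens a new bin if there is none. We use the following result of [4]: for infinitely many $k$, there is a list of sizes in $(0,1]$ whose optimal packing uses $k$ bins and whose First-Fit packing uses $\lfloor17k/10\rfloor$ bins.

Take such a list $\mu_1,\dots,\mu_M$. Create one service with one container for each item, and let $N=M$. Call a partition of the first $j$ items *valid* if every block has total size at most $1$. Its *cost* is the sum of $\sqrt{B(S)}$ over its blocks $S$, where $B(S)=\sum_{a\in S}b_a$.

Starting from $b_1=1$, we choose $b_2,b_3,\dots$ so that the First-Fit partition $F_j$ of the first $j$ items is the unique cheapest valid one. Suppose this holds for $j$. Choose $\gamma>0$ such that every other valid partition of these items costs at least $\gamma$ more than $F_j$. Then choose

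$$
0<b_{j+1}<\min\{b_j/2,\ \gamma^2\}.
$$

Inserting item $j+1$ raises any cost by an amount in $(0,\gamma)$, so every cheapest valid partition of the first $j+1$ items extends $F_j$. Each $b_a$ exceeds the sum of all later ones, so the values $B(S)$ of the blocks of $F_j$ strictly decrease in the order of opening. The insertion cost $\sqrt{B+b_{j+1}}-\sqrt B$ is strictly decreasing in $B\ge0$, where $B=0$ represents a new block. The unique best insertion is therefore the one made by First-Fit, which completes the induction.

Finally, choose $\eta>0$ such that no subset of items has total size in $(1,1+\eta]$, and set $V=1+\eta$. Multiply all $b_j$ by a common positive factor so that $D\sqrt{\sum_jb_j}\le\eta$. This preserves the order of the costs, and a set now fits on a machine exactly when its total size is at most $1$. Hence $N^*=k$, and every UCaC-optimal allocation induces the partition $F_M$, which uses $\lfloor17k/10\rfloor$ machines. ∎
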